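# Gradient Descent Learns Softmax Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that projected stochastic gradient descent on the squared loss, applied jointly to the router and the experts, learns any softmax mixture of linear experts under any input distribution on the unit ball. If the true router vectors have norm at most $B$, it reaches excess risk $\varepsilon$ with width and number of steps $(e^B/\varepsilon)^{O(1)}$, whatever the dimension and the number of true experts. A preconditioned variant has excess risk $e^{O(B)}\sqrt{\log n/n}$ after $n$ examples, and no estimator can guarantee better than $e^{\Omega(B)}/\sqrt n$. Kernel methods need $(1/\varepsilon)^{\Omega(B)}$ examples. As far as we know, these are the first polynomial guarantees for training this model that assume no structure in the inputs or in the true parameters.

## 1 Introduction

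A mixture of experts predicts by averaging several simple models, with weights that a *router* computes from the input (Jacobs et al., 1991). The architecture is now a standard part of large language models. In practice, the router and the experts are trained together by stochastic gradient descent on a single loss.

Why this works is poorly understood. The router's gradient is uninformative until the experts differ, and the experts have no reason to differ until the router separates the inputs. If all router vectors agree and all experts equal the best linear fit, training is stuck at any width. Makkuva et al. (2020) describe provable learning of the model as a problem that had stood for two decades, and they replace the squared loss because of its bad local minima. Liao and Kyrillidis (2025) single out joint training with more than one active expert as open in general. Progress so far has relied on Gaussian or clustered data.

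We study the problem for arbitrary inputs. An example is a triple $(x,z,y)$. The router sees $x\in\mathbb R^d$ and the experts see $z\in\mathbb R^{d'}$, which may be $x$ itself or any feature vector. We assume $\|x\|=1$ and $\|z\|\le 1$. A shorter $x$ can be padded with one extra coordinate. The label is $y=f^*(x,z)+\xi$, where the *teacher* is

$$
f^*(x,z)=\frac{\sum_{j=1}^K\alpha_j e^{\langle k_j^*,x\rangle}\langle v_j^*,z\rangle}{\sum_{j=1}^K\alpha_j e^{\langle k_j^*,x\rangle}},\qquad \|k_j^*\|\le B,\quad \|v_j^*\|\le 1. \tag{1.1}
$$

Here $\alpha$ is a probability vector, $B\ge1$ is an integer, and $K$ is unknown and arbitrary. Given $(x,z)$, the noise $\xi$ has mean zero and variance at most one. This includes the case where the router draws one expert at random to produce the label.

We fit a *student* of the same form, with $M$ experts and parameters $\theta=(b_i,k_i,v_i)_{i\le M}$:

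$$
f_\theta(x,z)=\sum_{i=1}^M\pi_i(x)\langle v_i,z\rangle,\qquad \pi_i(x)=\frac{e^{b_i+\langle k_i,x\rangle}}{\sum_l e^{b_l+\langle k_l,x\rangle}}. \tag{1.2}
$$

Its *excess risk* is $L(\theta)=\mathbb E(f_\theta-f^*)^2=\mathbb E(f_\theta-y)^2-\mathbb E\xi^2$.

### 1.1 Our results

Our main algorithm updates all parameters with one learning rate. After each step it clips the biases $b_i$, projects the experts $v_i$ onto the unit ball, and keeps each router vector $k_i$ within distance $\rho$ of its random initial value. The radius $\rho$ can be any constant.

**Theorem 1.1 (Informal).** *For every input distribution and every teacher (1.1), projected stochastic gradient descent reaches expected excess risk $\varepsilon$ using $(e^B/\varepsilon)^{O(1)}$ experts and examples. The exponent depends only on $\rho$.*

A router needs logit gaps of order $\log K$ to favor one of $K$ equally likely experts, so $B=\Theta(\log K)$ is a natural scale. At that scale the running time is polynomial in $K$, $1/\varepsilon$ and the dimension.

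If the router vectors stay fixed and the remaining updates are preconditioned, the rate becomes nearly optimal.

**Theorem 1.2 (Informal).** *A gradient method running in time $\mathrm{poly}(e^B,n,d,d')$ has expected excess risk $e^{O(B)}\sqrt{\log n/n}$. No estimator has a dimension-free guarantee better than $\Omega(\min\{1,e^{B/4}/\sqrt n\})$.*

### 1.2 The power of training the router

Guarantees for wide models often come from linearizing at initialization. Ours cannot be obtained that way.

**Theorem 1.3 (Informal).** *Any method that predicts linearly in features chosen without the labels needs $(1/\varepsilon)^{\Omega(B)}$ features, even when $K=2$.*

This covers kernel regression, the linearized student, and a student whose whole router is frozen. At $\varepsilon=e^{-B}$ these need $e^{\Omega(B^2)}$ features, while gradient descent takes $e^{O(B)}$ steps.

Our results have limits. They concern prediction by a wide student and do not recover the teacher's parameters. The polynomials are large, and we do not know how to remove the projections. The proof draws its progress from the router's biases and from the experts. It shows that any motion of the $k_i$ within radius $\rho$ is harmless, but not that this motion helps.

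### 1.3 Related work

Makkuva et al. (2019, 2020) recover the parameters of a softmax mixture from Gaussian inputs, under orthogonality conditions, using spectral methods or purpose-built losses. Chen et al. (2022) analyze top-one routing on clustered data. Liao and Kyrillidis (2025) analyze joint gradient flow for sigmoid routers, with Gaussian inputs and an orthonormal teacher. Closest in aim is the work of Candocia, Varma and Davenport (2026). They prove global convergence of population gradient EM for a Gaussian-gated mixture of linear experts, also through a gradient domination inequality. These works use far fewer student experts than we do. Since rescaling standard Gaussian inputs makes $B$ of order $\sqrt d$, our theorems do not subsume theirs in their settings.

Distribution-free guarantees for norm-bounded networks usually embed the class in a kernel space (Shalev-Shwartz et al., 2011; Goel et al., 2017). Theorem 1.3 shows that no such embedding can match our bounds. Its proof uses a standard dimension argument (see Kamath et al., 2020).

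Our starting point is the analysis of linear dynamical systems by Hardt, Ma and Recht (2018), from which we take two ideas. The first is that the squared error between ratios $s/p$ and $s^*/p^*$ decreases as $(s,p)$ moves toward $(s^*,p^*)$, at a rate governed by $p^*/p$. The second is that an over-parameterized model may aim at any redundant representation $(us^*,up^*)$ of the target.

We borrow several other ingredients. A weighting like $p^*/p$ appears in the regret bounds for specialists of Freund et al. (1997). Algorithm 2 is related to their multiplicative update and to the conic gradient descent of Chizat (2022). The Gaussian identity in its analysis underlies the positive random features of Choromanski et al. (2021). Proposition 2.2 follows Davis and Drusvyatskiy (2019), and Section 4 relies on the Bernoulli factory of Nacu and Peres (2005).

### 1.4 Proof overview

For fixed router vectors, the student is a ratio whose numerator and denominator are linear in $e^{b_i}v_i$ and $e^{b_i}$. So there is a descent direction whenever the current router vectors can express the teacher's numerator and denominator up to a common factor (Section 3).

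The main difficulty is that this must hold wherever training has moved the router vectors. We need to write each $e^{\langle k_j^*,x\rangle}$ as a *nonnegative* combination of the functions $e^{\langle k_i,x\rangle}$, to high accuracy. Yet in high dimension no $k_i$ is close to $k_j^*$, and every logit may have changed by a constant since initialization.

We treat the motion as adversarial and view the initial vectors as positions of a Gaussian random walk. Exponentials of the walk are likelihood ratios for a drift $x$. Using the walk's increments, we simulate a coin whose bias is proportional to $e^{\langle k_j^*,x\rangle}$. Splitting its success probability over time gives the required combination (Section 4).

It follows that every approximately stationary point is nearly optimal, which gives Theorem 1.1 (Section 5). Sections 6 and 7 prove the other two theorems.

### 1.5 Preliminaries

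Norms of vectors are Euclidean. Norms and inner products of functions are those of $L^2$ under the input distribution. We write $f$ for $f_\theta$, set $r=f-f^*$, and let $p^*$ be the denominator in (1.1). All students satisfy $\|v_i\|\le1$. Therefore

$$|f|\le1,\qquad |r|\le2,\qquad \mathbb E(f-y)^2\le5,\qquad p^*\ge e^{-B}.$$

## 2 Gradient descent and gradient domination

Let $\Theta$ be a compact convex set. We measure stationarity by the gap

$$G(\theta)=\max_{\theta'\in\Theta}\langle\nabla L(\theta),\theta-\theta'\rangle .$$

**Definition 2.1.** The risk is *$(\Gamma,Z)$-dominated* on $\Theta$ if $L(\theta)\le\Gamma G(\theta)+Z$ for all $\theta\in\Theta$.

Projected stochastic gradient descent with $n$ steps sets $\theta_{t+1}=\Pi_\Theta(\theta_t-n^{-1/2}g_t)$, where $\Pi_\Theta$ is Euclidean projection and $g_t$ is an unbiased estimate of $\nabla L(\theta_t)$. Its output $\hat\theta$ is uniform among $\theta_0,\dots,\theta_{n-1}$.

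**Proposition 2.2.** *Suppose $\Theta$ has diameter $D$ and $L\ge0$ is $(\Gamma,Z)$-dominated on it. Suppose also that $L$, $\|\nabla L\|$, $\|\nabla^2L\|$ and $(\mathbb E\|g_t\|^2)^{1/2}$ are at most an absolute constant $c$ on $\Theta$. Then*

$$\mathbb E L(\hat\theta)\le Z+O\big((1+\Gamma D)\,n^{-1/4}\big).$$

The proof is in Appendix A.

## 3 The risk of a ratio

Fix $\theta$ and write $\pi_i=w_i\phi_i/p$, where $w_i>0$ is a number, $\phi_i$ is a positive function of $x$, and $p=\sum_iw_i\phi_i$. The next lemma adapts the ratio identity of Hardt, Ma and Recht to the parameterization (1.2). It allows both a common factor $u$ and an approximation error.

**Lemma 3.1.** *Let $u>0$, $\kappa\ge0$ and $c_{ij}\ge0$. Define*

$$R(x)=\sum_j\alpha_j\Big|\sum_ic_{ij}\phi_i(x)-ue^{\langle k_j^*,x\rangle}\Big|,$$

$$\tilde w_i=\max\Big\{\kappa,\sum_j\alpha_jc_{ij}\Big\},\qquad \tilde v_i=\frac{1}{\tilde w_i}\sum_j\alpha_jc_{ij}v_j^*,$$

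*and assume $\tilde w_i>0$. Let $\Delta$ be the direction*

$$\Delta b_i=\frac{\tilde w_i}{w_i}-1,\qquad \Delta k_i=0,\qquad \Delta v_i=\frac{\tilde w_i}{w_i}(\tilde v_i-v_i).$$

*Then $\|\tilde v_i\|\le1$. At every input, $|\langle\nabla_\theta f,\Delta\rangle|\le2\max_i\tilde w_i/w_i$ and*

$$\Big|\langle\nabla_\theta f,\Delta\rangle+\frac{up^*}{p}\,r\Big|\le\frac{2R+\kappa\sum_i\phi_i}{p}. \tag{3.1}$$

**Proof.** The bound on $\tilde v_i$ is the triangle inequality. We have $\partial_{b_i}f=\pi_i(\langle v_i,z\rangle-f)$ and $\nabla_{v_i}f=\pi_iz$. The bias derivatives sum to zero, so

$$\langle\nabla_\theta f,\Delta\rangle=\frac1p\sum_i\tilde w_i\phi_i\,(\langle\tilde v_i,z\rangle-f).$$

This gives the bound $2\max_i\tilde w_i/w_i$. The sum on the right equals

$$\sum_j\alpha_j\Big(\sum_ic_{ij}\phi_i\Big)(\langle v_j^*,z\rangle-f)\;-\;f\sum_i\Big(\tilde w_i-\sum_j\alpha_jc_{ij}\Big)\phi_i .$$

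Replacing $\sum_ic_{ij}\phi_i$ by $ue^{\langle k_j^*,x\rangle}$ changes the first term by at most $2R$ and turns it into $up^*(f^*-f)$. The second term has absolute value at most $\kappa\sum_i\phi_i$. ∎

Thus, up to the error term, $\Delta$ moves the prediction toward the teacher at every input at once. We also need the regularity assumed in Proposition 2.2.

**Lemma 3.2.** *If all $\|v_i\|\le1$, then $L\le4$, $\|\nabla L\|\le12$, $\|\nabla^2L\|\le46$ and $\mathbb E\|\nabla_\theta(f-y)^2\|^2\le180$.*

**Proof.** Move $\theta$ along a line at unit speed. Logit $i$ moves at a constant rate $a_i$ with $|a_i|\le\sqrt2$. The expert output $h_i=\langle v_i,z\rangle$ moves at a constant rate $h_i'$ with $|h_i'|\le1$. With moments taken over $i\sim\pi$,

$$f'=\mathbb E_\pi h'+\mathrm{Cov}_\pi(a,h),\qquad f''=2\,\mathrm{Cov}_\pi(a,h')+\mathbb E_\pi\big[(a-\mathbb E_\pi a)^2(h-f)\big].$$

Hence $|f'|\le3$ and $|f''|\le7$. The claims follow from $L'=2\mathbb E[rf']$, $L''=2\mathbb E[f'^2+rf'']$ and $\mathbb E(f-y)^2\le5$. ∎

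## 4 Representations that survive training

Fix an integer $\rho\ge1$. We now construct the coefficients $c_{ij}$ for router vectors that were drawn at random and then displaced arbitrarily by up to $\rho$. We first treat infinitely many experts.

### 4.1 Infinite width

We use the following result.

**Theorem 4.1** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $I\subset(0,1)$ be a closed interval and let $\varphi:I\to(0,1)$ be real analytic. There is a procedure that reads independent tosses of a coin with unknown bias $q\in I$, stops after $N$ tosses, and succeeds with probability exactly $\varphi(q)$. The tails of $N$ decay exponentially, uniformly over $q\in I$.*

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $\zeta\in(0,1)$ and let $T$ be an integer with*

$$T\ge C_0\big(B+\rho\,9^\rho\log(2/\zeta)\big). \tag{4.1}$$

*Let $\|k^*\|\le B$, and let $\delta_1,\dots,\delta_T$ be Borel maps from $\mathbb R^d$ to the ball of radius $\rho$. Then there are Borel functions $c_t:\mathbb R^d\to[0,1]$ such that for every unit vector $x$,*

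$$\Big|\sum_{t=1}^T\mathbb E_{k\sim\mathcal N(0,tI)}\Big[c_t(k)\,e^{\langle k+\delta_t(k),x\rangle-t/2}\Big]-3^{-B}e^{\langle k^*,x\rangle}\Big|\le\zeta .$$

**Proof.** Put $\delta_t=0$ for $t>T$. Under the law $\mathbb P_x$, let $g_t\sim\mathcal N(x,I)$ and $\gamma_t\sim\mathcal N(0,1)$ be independent for $t\ge1$. Let $S_t=g_1+\dots+g_t$. For a unit vector $x$, the density of $\mathbb P_x$ with respect to $\mathbb P_0$ on the first $t$ steps is $e^{\langle S_t,x\rangle-t/2}$.

*Trials.* Let $\Phi$ be the standard normal distribution function. For $\|a\|\le1$, the event

$$\langle a,g_t\rangle+\sqrt{1-\|a\|^2}\,\gamma_t>0$$

has probability $\Phi(\langle a,x\rangle)$. An *$a$-trial* feeds these coins, taken from the next unused steps, to the procedure of Theorem 4.1 with

$$I=[\Phi(-1),\Phi(1)],\qquad\varphi(q)=\tfrac13e^{\Phi^{-1}(q)}.$$

The trial succeeds with probability $e^{\langle a,x\rangle}/3$. We may assume that its length $N$ is at least one. By the uniform tail bound, $\mathbb Ee^{\lambda N}\le2$ for an absolute constant $\lambda>0$. Each trial starts at a stopping time, so these statements hold conditionally on the past, even when $a$ depends on the past.

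*The experiment.* First run $B$ trials with $a=k^*/B$, and stop if any fails. Otherwise play rounds until one is won. A round that begins after exactly $t$ steps consists of $\rho$ trials with $a=\delta_t(S_t)/\rho$. It is won if all of them succeed. These rules do not involve $x$.

Given the past, such a round is won with probability $3^{-\rho}e^{\langle\delta_t(S_t),x\rangle}\ge9^{-\rho}$. Once rounds begin, one is therefore won almost surely. Hence

$$\mathbb P_x(\text{some round is won})=3^{-B}e^{\langle k^*,x\rangle}. \tag{4.2}$$

*Splitting over time.* Let $E_t$ be the event that a round begins after exactly $t$ steps. It is determined by those steps. Define $c_t(k)=3^{-\rho}\,\mathbb P_0(E_t\mid S_t=k)$. The probability that $E_t$ occurs and this round is won equals

$$\mathbb E_x\Big[\mathbf 1_{E_t}3^{-\rho}e^{\langle\delta_t(S_t),x\rangle}\Big]=\mathbb E_0\Big[c_t(S_t)\,e^{\langle S_t+\delta_t(S_t),x\rangle-t/2}\Big].$$

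Under $\mathbb P_0$ we have $S_t\sim\mathcal N(0,tI)$, so this is the $t$-th term in the lemma. The sum over all $t\ge1$ is (4.2).

*Truncation.* The terms with $t>T$ sum to at most the probability that the experiment lasts more than $T$ steps. Let $m=\lceil9^\rho\log(2/\zeta)\rceil$. More than $m$ rounds are played with probability at most $(1-9^{-\rho})^m\le\zeta/2$. By Markov's inequality, the first $B+\rho m$ trials use more than $T$ steps with probability at most $2^{B+\rho m}e^{-\lambda T}$. For large $C_0$, this is at most $\zeta/2$ by (4.1). ∎

### 4.2 Finite width

For each $i\le M$ independently, draw $t_i$ uniformly from $\{1,\dots,T\}$ and then draw $k_i^0\sim\mathcal N(0,t_iI)$. For router vectors $k_1,\dots,k_M$, set

$$\phi_i(x)=\frac1Me^{\langle k_i,x\rangle-t_i/2},\qquad u=\frac{3^{-B}}T. \tag{4.3}$$

The worst approximation error over all allowed displacements is

$$\mathrm{err}(k^*)=\sup_{\max_i\|k_i-k_i^0\|\le\rho}\ \min_{c\in[0,1]^M}\Big\|\sum_ic_i\phi_i-ue^{\langle k^*,\cdot\rangle}\Big\| .$$

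For $\|k^*\|\le B$, taking $c=0$ shows that $\mathrm{err}(k^*)\le1$.

The displacement of one vector may depend on all the others, so we cannot simply sample from Lemma 4.2. Passing to the dual removes this dependence.

**Lemma 4.3.** *If (4.1) holds and $\|k^*\|\le B$, then $\mathbb E\,\mathrm{err}(k^*)\le\zeta+5\sqrt{e^{T+\rho^2}/M}$.*

**Proof.** Let $g(x)=ue^{\langle k^*,x\rangle}$. For a function $h$ of $x$ with $\|h\|\le1$, define

$$J_h(t,k)=\big\langle h,\,e^{\langle k,\cdot\rangle-t/2}\big\rangle,\qquad F_h(t,k)=\max_{\|\delta\|\le\rho}\min\{0,J_h(t,k+\delta)\}.$$

The distance from $g$ to a compact convex set $Q$ is $\sup_{\|h\|\le1}\min_{q\in Q}\langle h,q-g\rangle$. Also $\min_{c\in[0,1]}cJ=\min\{0,J\}$. Therefore

$$\mathrm{err}(k^*)\le\sup_{\|h\|\le1}\Big[\frac1M\sum_iF_h(t_i,k_i^0)-\langle h,g\rangle\Big]. \tag{4.4}$$

Fix $h$. Since $J_h$ is continuous in $k$, the maximum in $F_h$ is attained by a Borel selection $\delta_t(k)$. Take the corresponding $c_t$ from Lemma 4.2. With $(t,k)$ distributed as $(t_i,k_i^0)$,

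$$\mathbb EF_h(t,k)\le\mathbb E\big[c_t(k)J_h(t,k+\delta_t(k))\big]\le\langle h,g\rangle+\zeta. \tag{4.5}$$

It remains to compare the average in (4.4) with its mean, uniformly in $h$. Let $\Psi(x)=\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}\in\ell_2$, so that $\langle\Psi(\delta),\Psi(x)\rangle=e^{\langle\delta,x\rangle}$. Let $V_h(t,k)\in\ell_2$ have coordinates $\langle h,e^{\langle k,\cdot\rangle-t/2}\Psi_l\rangle$. Then $F_h=\psi(V_h)$, where

$$\psi(V)=\max_{\|\delta\|\le\rho}\min\{0,\langle\Psi(\delta),V\rangle\}$$

is $e^{\rho^2/2}$-Lipschitz.

Maurer's (2016) contraction inequality states that for a Lipschitz map $\psi:\ell_2\to\mathbb R$, any family of vectors $V_{h,i}\in\ell_2$, and independent uniform signs $\epsilon_i,\epsilon_{il}$,

$$\mathbb E\sup_h\sum_i\epsilon_i\psi(V_{h,i})\le\sqrt2\,\mathrm{Lip}(\psi)\,\mathbb E\sup_h\sum_{i,l}\epsilon_{il}(V_{h,i})_l .$$

Together with symmetrization, it gives

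$$\mathbb E\sup_h\Big[\frac1M\sum_iF_h(t_i,k_i^0)-\mathbb EF_h\Big]\le\frac{2\sqrt2\,e^{\rho^2/2}}M\,\mathbb E\Big\|\sum_{i,l}\epsilon_{il}\,e^{\langle k_i^0,\cdot\rangle-t_i/2}\,\Psi_l\Big\|.$$

For a unit vector $x$ we have $\sum_l\Psi_l(x)^2=e$ and $\mathbb Ee^{2\langle k_i^0,x\rangle-t_i}\le e^T$. So the last expectation is at most $\sqrt{Me^{T+1}}$. Combining this with (4.4), (4.5) and $2\sqrt{2e}<5$ proves the lemma. ∎

## 5 Learning mixtures of experts

We can now state the main theorem in full.

> **Algorithm 1: Projected stochastic gradient descent**
>
> 1. For each $i\le M$, draw $t_i$ uniformly from $\{1,\dots,T\}$ and $k_i^0\sim\mathcal N(0,t_iI)$. Start at $k_i=k_i^0$, $b_i=-t_i/2$ and $v_i=0$.
> 2. Let $\Theta=\{\theta:\ |b_i+t_i/2|\le\beta,\ \|k_i-k_i^0\|\le\rho,\ \|v_i\|\le1\text{ for all }i\}$.
> 3. For each of $n$ fresh examples, set $\theta\leftarrow\Pi_\Theta\big(\theta-n^{-1/2}\nabla_\theta(f_\theta(x,z)-y)^2\big)$.
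> 4. Return a uniformly random iterate $\hat\theta$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$, let $\rho\ge1$ be an integer, and take*

$$\beta=C\big(B+\rho+\log(1/\varepsilon)\big),\qquad T=\lceil C\rho\,9^\rho\beta\rceil,\qquad M\ge e^{2T},\qquad n\ge M^3 .$$

*Then for every input distribution and every teacher (1.1), Algorithm 1 satisfies $\mathbb EL(\hat\theta)\le\varepsilon$.*

For fixed $\rho$, the smallest allowed $M$ and $n$ are $(e^B/\varepsilon)^{O(1)}$. The set $\Theta$ is a product of intervals and balls, so each step takes $O(M(d+d'))$ operations, including the projection.

The theorem rests on the following property of the landscape, which holds on all of $\Theta$ at once.

**Lemma 5.2.** *With the parameters of Theorem 5.1, the risk is $(\Gamma,Z)$-dominated on $\Theta$. Here $\Gamma\le2\cdot9^BTe^{\rho+2\beta}$, and $Z\ge0$ is a function of the initialization with $\mathbb EZ\le\varepsilon/2$.*

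**Proof.** Use $\phi_i$ and $u$ from (4.3), and put

$$\kappa=e^{-2\beta},\qquad\zeta=\kappa^2,\qquad\tau=ue^{-B}\ge\frac{9^{-B}}T,\qquad A=2e^\rho .$$

For large $C$, condition (4.1) holds and $M\ge e^{T+\rho^2}/\zeta^2$.

*Two quantities fixed at initialization.* Let $\mathcal E=\sum_j\alpha_j\,\mathrm{err}(k_j^*)$. Then $\mathcal E\le1$, and Lemma 4.3 gives $\mathbb E\mathcal E\le6\zeta$.

Call $x$ *good* if the initial value of $\sum_i\phi_i(x)$ lies in $[1/2,2]$. Let $\nu$ be the probability that an input is not good. For fixed $x$, this initial value has mean one and variance at most $e^T/M$. Chebyshev's inequality gives $\mathbb E\nu\le4\zeta$.

*A feasible direction.* Fix $\theta\in\Theta$ and let $w_i=e^{b_i+t_i/2-\beta}$. Then $\pi_i=w_i\phi_i/p$, and the constraint on $b_i$ says exactly that $w_i\in[\kappa,1]$. Each $\phi_i$ is within a factor $e^\rho$ of its initial value. So at a good input,

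$$\sum_i\phi_i\le A,\qquad\kappa/A\le p\le A. \tag{5.1}$$

By the definition of $\mathrm{err}$, we can choose $c_{ij}\in[0,1]$ in Lemma 3.1 so that $\|R\|\le\mathcal E$. Then $\tilde w_i\in[\kappa,1]$.

We claim that $\theta+\kappa\Delta\in\Theta$. Write $q=\tilde w_i/w_i\le1/\kappa$. The new $v_i$ is a convex combination of $v_i$ and $\tilde v_i$, because $\kappa q\le1$. The bias changes by $\kappa(q-1)$. If $q\le1$, then $\log q\le\kappa(q-1)\le0$. If $q\ge1$, then $0\le\kappa(q-1)\le1-1/q\le\log q$. In both cases the new weight lies between $w_i$ and $\tilde w_i$, which proves the claim. Hence

$$G(\theta)/\kappa\ge-\langle\nabla L,\Delta\rangle=\mathbb E\big[-2r\langle\nabla_\theta f,\Delta\rangle\big]. \tag{5.2}$$

*Descent.* At a good input, we use (3.1), the bound $up^*\ge\tau$, the inequality $2|r|a\le\tau r^2+a^2/\tau$, and (5.1) to get

$$-2r\langle\nabla_\theta f,\Delta\rangle\ge\frac{2\tau r^2-2|r|(2R+\kappa A)}p\ge\frac{\tau r^2}A-\frac{A}{\tau\kappa}\big(8R^2+2\kappa^2A^2\big).$$

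At any other input, the left side is at least $-8/\kappa$ by Lemma 3.1. Good inputs contribute at least $L-4\nu$ to $\mathbb Er^2$, and $\|R\|^2\le\mathcal E$. So (5.2) yields

$$\frac{G(\theta)}\kappa\ge\frac\tau A\big(L(\theta)-4\nu\big)-\frac A{\tau\kappa}\big(8\mathcal E+2\kappa^2A^2\big)-\frac{8\nu}\kappa .$$

Since $A\ge1$ and $\tau,\kappa\le1$, this gives $L\le\Gamma G+Z$ with

$$\Gamma=\frac A{\tau\kappa},\qquad Z=\frac{A^4}{\tau^2}\Big(\frac{12\nu+8\mathcal E}\kappa+2\kappa\Big).$$

Finally,

$$\mathbb EZ\le98A^4\kappa/\tau^2=O\big(e^{4\rho}\,81^B\,T^2e^{-2\beta}\big).$$

Here $T\le2\rho\,9^\rho\beta^2$, so the right side is at most $\varepsilon/2$ for large $C$. ∎

**Proof of Theorem 5.1.** Condition on the initialization. The diameter of $\Theta$ is at most $4\beta\sqrt M$. By Lemmas 3.2 and 5.2, Proposition 2.2 applies. We have $\sqrt M\,n^{-1/4}\le M^{-1/4}\le e^{-T/2}$. Averaging over the initialization gives

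$$\mathbb EL(\hat\theta)\le\varepsilon/2+O\big(9^B\beta\,T\,e^{\rho+2\beta-T/2}\big).$$

As $T\ge9C\beta$, the last term is at most $\varepsilon/2$ for large $C$. ∎

## 6 The optimal rate

### 6.1 A preconditioned algorithm

Theorem 5.1 loses polynomial factors by passing through stationarity. With fixed router vectors, we can instead track the distance to a single representation of the teacher. Let $\Lambda=B+\log n$, and set

$$\sigma^2=B^2/\Lambda,\qquad M=\lceil e^{9\Lambda}\rceil,\qquad\eta=e^{-10B}\sqrt{\Lambda/n}.$$

> **Algorithm 2: Preconditioned stochastic gradient descent**
>
> 1. Draw $k_i\sim\mathcal N(0,\sigma^2I)$ independently and keep them fixed. Start at $b_i=0$ and $v_i=0$. Write $w_i=e^{b_i}/\sum_le^{b_l}$.
> 2. For each of $n$ fresh examples, make no change if $\max_i|\langle k_i,x\rangle|>5B$. Otherwise, for all $i$ simultaneously, subtract $(\eta/w_i)\nabla_{(b_i,v_i)}(f-y)^2$ from $(b_i,v_i)$ and project $v_i$ onto the unit ball.
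> 3. Return $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{n-1}$.

**Theorem 6.1.** *For every input distribution and every teacher (1.1), Algorithm 2 satisfies*

$$\mathbb EL(\hat\theta)\le50\,e^{16B}\sqrt{\frac{B+\log n}n}.$$

**Proof.** Let $\phi_i=e^{\langle k_i,x\rangle}$. Let $\omega_j$ be the density of $\mathcal N(k_j^*,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$. With $u=e^{\sigma^2/2}\ge1$, Gaussian integration gives

$$\mathbb E[\omega_j(k_i)\phi_i]=ue^{\langle k_j^*,x\rangle},\qquad\mathbb E[\omega_j(k_i)^2\phi_i^2]=e^{\|k_j^*\|^2/\sigma^2+4\langle k_j^*,x\rangle+2\sigma^2}\le e^{7\Lambda}.$$

Apply Lemma 3.1 with $\kappa=0$ and $c_{ij}=\omega_j(k_i)/M$. The resulting $\tilde w_i$, $\tilde v_i$ and $R$ do not change during training. Let $W=\sum_i\tilde w_i$, and let $\nu$ be the probability that an example is skipped. Over the initialization,

$$\mathbb EW=1,\qquad\mathbb ER(x)\le\sqrt{e^{7\Lambda}/M}\le\frac1n,\qquad\mathbb E\nu\le2Me^{-25\Lambda/2}\le\frac1n. \tag{6.1}$$

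Consider the potential

$$U=\sum_i\tilde w_i\Big(\log\frac1{w_i}+\frac12\|v_i-\tilde v_i\|^2\Big).$$

It is nonnegative and starts below $W(\log M+1)\le11W\Lambda$.

On an example that is not skipped, write $(g_i,g_i')=w_i^{-1}\nabla_{(b_i,v_i)}(f-y)^2$. All $\phi_i$ and $p$ lie in $[e^{-5B},e^{5B}]$. So $|g_i|$ and $\|g_i'\|$ are at most $H=4e^{10B}|f-y|$. Since $\sum_iw_ig_i=0$, Hoeffding's lemma gives $\log\sum_iw_ie^{-\eta g_i}\le\eta^2H^2/2$. Thus $\log(1/w_i)$ increases by at most $\eta g_i+\eta^2H^2/2$. Projection does not increase the distance to $\tilde v_i$, so $U$ increases by at most

$$\eta\sum_i\tilde w_i\big(g_i+\langle g_i',\tilde v_i-v_i\rangle\big)+W\eta^2H^2=2\eta(f-y)\langle\nabla_\theta f,\Delta\rangle+W\eta^2H^2 .$$

Averaging over the noise replaces $f-y$ by $r$ in the first term. By (3.1),

$$2r\langle\nabla_\theta f,\Delta\rangle\le-2e^{-6B}r^2+8e^{5B}R .$$

Inputs that are not skipped contribute at least $L-4\nu$ to $\mathbb Er^2$, and $\mathbb EH^2\le80e^{20B}$. We sum over the $n$ steps and then average over the initialization using (6.1):

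$$2e^{-6B}\Big(\mathbb EL(\hat\theta)-\frac4n\Big)\le\frac{11\Lambda}{\eta n}+80\eta e^{20B}+\frac{8e^{5B}}n\le99\,e^{10B}\sqrt{\frac\Lambda n}.$$

Rearranging proves the theorem. ∎

### 6.2 A lower bound

For guarantees that are uniform in $K$ and the dimension, both the exponential in $B$ and the rate $n^{-1/2}$ are necessary. The proof is an instance of Assouad's method.

**Theorem 6.2.** *For all $B,n\ge1$ there is an input distribution on which every estimator using $n$ examples has, for some teacher (1.1), expected excess risk at least $\frac1{400}\min\{1,e^{B/4}/\sqrt n\}$.*

**Proof.** Let $K=\lceil e^{B/2}/3\rceil$, $m=\lceil2\sqrt{n/K}\rceil$ and $a=1/(2\sqrt m)$. Choose unit vectors $x_1,\dots,x_K\in\mathbb R^{9B}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Let $(x,z)$ be uniform on the pairs $(x_j,e_l)$, where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

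For uniformly random $s\in\{\pm1\}^{K\times m}$, take $\alpha_j=1/K$, $k_j^*=Bx_j$ and $v_j^*=a(s_{j1},\dots,s_{jm})$. Let $y\in\{\pm1\}$ have mean $f^*$. The teacher's routing weights satisfy $\pi_i^*(x_j)\le e^{-B/2}\pi_j^*(x_j)$ for $i\ne j$, and $(K-1)e^{-B/2}\le1/3$. Therefore

$$\pi_j^*(x_j)\ge\tfrac34,\qquad\sum_j\pi_i^*(x_j)^2\le\tfrac43,\qquad s_{jl}f^*(x_j,e_l)\ge\tfrac a2 .$$

The Kullback–Leibler divergence between signs with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $\frac43(\mu-\mu')^2$. So flipping $s_{il}$ changes the law of the sample by a divergence of at most

$$\frac n{Km}\cdot\frac43\sum_j\big(2a\pi_i^*(x_j)\big)^2\le\frac{16n}{9Km^2}\le\frac49 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. For each $(j,l)$, any estimator $\hat f$ therefore has $s_{jl}\hat f(x_j,e_l)\le0$ with probability at least $1/4$. Its expected excess risk is at least $\frac14(a/2)^2=1/(64m)$. The claim follows from $m\le3\max\{1,\sqrt{n/K}\}$. ∎

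## 7 The limits of fixed features

Finally, we show that no linear method has an exponent of $1/\varepsilon$ independent of $B$.

**Theorem 7.1.** *Let $0<\varepsilon\le e^{-21}/(4B^2)$. There are an input distribution and a finite family of two-expert teachers with the following property. Every linear space $V$ of functions whose average squared distance to the family is at most $\varepsilon$ satisfies*

$$\dim V\ge\tfrac18\,(4B^2\varepsilon)^{-B/11}.$$

Kernel regression predicts in the span of $n$ functions determined by the unlabeled inputs. The bound therefore applies to its number of examples as well.

**Proof.** Let $m$ be the largest odd integer strictly below $\frac B7\log\frac1{4B^2\varepsilon}$. Then $m\ge B$. Take $z=1$ and $x=s/\sqrt{2m}$, with $s$ uniform on $\{\pm1\}^{2m}$. For each set $S$ of $m$ coordinates, the router vectors $\pm B\mathbf 1_S/\sqrt m$, experts $\pm1$ and equal weights give

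$$f_S=\tanh\Big(a\sum_{i\in S}s_i\Big),\qquad a=\frac B{\sqrt2\,m}\le1 .$$

Let $\chi_S=\prod_{i\in S}s_i$ and $c=\langle f_S,\chi_S\rangle$, which does not depend on $S$. We use the classical formula

$$\tanh(q)=\int_0^\infty\sin(qt)\,\psi(t)\,dt,\qquad \psi(t)=\frac1{\sinh(\pi t/2)}.$$

Since $m$ is odd, $\mathbb E[\chi_S\sin(at\sum_{i\in S}s_i)]=(-1)^{(m-1)/2}\sin^m(at)$. Hence $|c|=\big|\int_0^\infty\sin^m(at)\psi(t)\,dt\big|$.

Pair each positive half-period of $\sin^m(at)$ with the negative one that follows it. Every pair contributes a nonnegative amount, because $\psi$ is decreasing. Moreover, $\psi(t)-\psi(t+\pi/a)\ge\psi(t)/2\ge e^{-\pi t/2}$. Keeping only part of the first pair,

$$|c|\ge\int_0^{\pi/(2a)}\sin^m(at)\,e^{-\pi t/2}\,dt\ge\frac{e^{-\pi^2/(4a)}}{a(m+1)}\ge\frac{e^{-7m/(2B)}}{\sqrt2\,B}.$$

Let $P$ be the orthogonal projection onto the span of the $\binom{2m}m\ge2^m$ orthonormal functions $\chi_S$. As $f_S$ depends only on the coordinates in $S$, we have $Pf_S=c\chi_S$. If $\dim V\le2^{m-1}$, then

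$$\mathbb E_S\,\mathrm{dist}(f_S,V)^2\ge c^2\,\mathbb E_S\,\mathrm{dist}(\chi_S,PV)^2\ge c^2\Big(1-\frac{\dim V}{\binom{2m}m}\Big)\ge\frac{e^{-7m/B}}{4B^2}>\varepsilon .$$

So $\dim V>2^{m-1}$. The claim follows from $m\ge\frac B7\log\frac1{4B^2\varepsilon}-2$ and $\frac{\log2}7>\frac1{11}$. ∎

## References

- A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
- Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li. Towards understanding the mixture-of-experts layer in deep learning. NeurIPS, 2022.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.
- K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
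- S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.
- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.
- R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- F. Liao, A. Kyrillidis. Guided by the experts: provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205, 2025.
- A. Makkuva et al. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. ICML, 2019.
- A. Makkuva et al. Learning in gated neural networks. AISTATS, 2020.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115, 2005.
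- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

## Appendix A. Proof of Proposition 2.2

We use the Moreau envelope argument of Davis and Drusvyatskiy (2019). For $\theta\in\Theta$, let

$$U(\theta)=\min_{\theta'\in\Theta}\big\{L(\theta')+c\|\theta'-\theta\|^2\big\},$$

and let $\bar\theta$ be the minimizer. Then $0\le U\le L\le c$. Smoothness and the inequality $U(\theta)\le L(\theta)$ give

$$\langle\nabla L(\theta),\theta-\bar\theta\rangle\ge L(\theta)-L(\bar\theta)-\tfrac c2\|\theta-\bar\theta\|^2\ge\tfrac c2\|\theta-\bar\theta\|^2 .$$

Let $\eta=n^{-1/2}$. Projection does not increase the distance to $\bar\theta_t$. So, conditionally on $\theta_t$,

$$\mathbb EU(\theta_{t+1})\le L(\bar\theta_t)+c\,\mathbb E\|\theta_t-\eta g_t-\bar\theta_t\|^2\le U(\theta_t)-c^2\eta\|\theta_t-\bar\theta_t\|^2+c^3\eta^2 .$$

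Summing over $t$ gives

$$\frac1n\sum_{t<n}\mathbb E\|\theta_t-\bar\theta_t\|^2\le(c+1/c)\,n^{-1/2}. \tag{A.1}$$

Optimality of $\bar\theta$ implies $\langle\nabla L(\bar\theta)+2c(\bar\theta-\theta),\theta'-\bar\theta\rangle\ge0$ for all $\theta'\in\Theta$. Hence $G(\bar\theta)\le2cD\|\theta-\bar\theta\|$. By domination at $\bar\theta$ and the Lipschitz bound,

$$L(\theta)\le L(\bar\theta)+c\|\theta-\bar\theta\|\le Z+c(1+2\Gamma D)\|\theta-\bar\theta\| .$$

Averaging over the iterates and applying the Cauchy–Schwarz inequality with (A.1) completes the proof. ∎
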